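# A LOGARITHMIC LAW FOR SMALL-STEP TRACKING IN SUBSET SELECTION WITH REGIME SWITCHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much faster than its environment an adaptive algorithm must be in a large discrete stochastic optimization problem. One selects $k$ of $N$ items so as to maximize a sum of pairwise weights. The weights are driven by independent stationary Markov chains with transition matrix $I+\varepsilon Q$. A fraction $b$ of the selection is fixed, and at most $\mu k$ items may be exchanged per step. We assume $1\ll k\ll N$, $\log(N/k)\ll k$, and $1/k\le\varepsilon\to0$, and hold the ratio $L=\mu/\varepsilon$ fixed. Let $\Gamma(L)$ be the highest normalized value that can be maintained with vanishing error probability. For $0<b<1$ and large $L$, it is proved that
$$\Gamma(L)=\Gamma_b-\Theta(1/\log L),\qquad \Gamma_b=\tfrac{2\sqrt2}{3}(1-b^{3/2}).$$
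Coming within $\eta$ of $\Gamma_b$ thus requires a ratio exponential in $1/\eta$. The impossibility result allows unlimited computation and knowledge of the future. The matching algorithm is causal, takes polynomial time, and uses constant step size estimates of all the weights. For $b=0$, the gap is shown to lie between constant multiples of $(\log L)^{-3}$ and $(\log L)^{-1}$.

**Key words.** stochastic approximation, regime switching, tracking capability, discrete stochastic optimization, error probability

**AMS subject classifications.** 60C05, 60J10, 62L20, 90C15, 90C27

## 1. Introduction.

A tracking algorithm has two time scales: the rate $\varepsilon$ at which the environment changes, and the step size $\mu$ with which the algorithm responds. The theory of tracking capability asks what accuracy a given ratio $\mu/\varepsilon$ provides [2]. We answer this question, up to constant factors, for a family of problems with exponentially many candidates.

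**Motivation.** Yin, Krishnamurthy, and Ion [14] considered a parameter that follows a slow Markov chain and singled out the regime in which $\mu$ and $\varepsilon$ have the same order. They showed that the least mean squares (LMS) iterates then converge to a switching ODE. They went on to study the error probability of an adaptive version of Andradóttir's random search [1].

Their analysis keeps the candidate set fixed. In that setting the mean square error of the estimates is $O(\mu+\varepsilon/\mu)$; see Lemma 3.1. Estimation accuracy $\eta$ therefore needs only a ratio polynomial in $1/\eta$. The applications, however, have very large candidate sets, and a change in one component of a solution alters the merit of all the others. We show that in such a problem the necessary ratio can be exponential.

**Applications.** The model is an idealization of selecting spreading codes, as in [14], or antennas, as in [3]. The weights represent pairwise effects under fading. The fixed part of the selection represents users who do not adapt. The step size limits how fast the configuration can be changed.

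**Outline.** Under conditions (M), (S), and (A) of section 2, with fixed fraction $0<b<1$ and $L=\mu/\varepsilon$ large, Theorem 6.2 states that
$$\frac{c}{\log L}\le\Gamma_b-\Gamma(L)\le\frac{K}{\log L}.\tag{1.1}$$
For $b=0$ we prove the same upper bound, and a lower bound of order $(\log L)^{-3}$.

The main work is the lower bound, which has three parts. First, the freedom to choose an item pays for a limited amount of favorable weight. Second, a trajectory that stays within $\eta$ of $\Gamma_b$ must eventually spend almost all of this budget on pairs that are currently selected. Third, a slowly changing family of sets with this property needs exponentially many steps to renew itself. The third part, Theorem 4.1, is deterministic.

**Context.** The value $\Gamma_b$ is what the incremental greedy procedure of Gamarnik and Li [6] gives in this model. They obtained the factor $2\sqrt2/3$ for the large average submatrix problem; see [8] for tensors. Bhamidi, Gamarnik, and Gong [4] proved that this factor is optimal among online algorithms, which build a solution for one static array piece by piece. They used the branching overlap gap property of Huang and Sellke [10]. Obstructions extracted from a single path of solutions appear in Wein's work on independent sets [13]. Limited changes per step have also been studied for worst-case submodular maximization [5].

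These papers identify thresholds. We know of no earlier result that determines the speed needed to approach such a threshold, which is the content of (1.1). Our proof borrows the greedy value and the comparison of entropy with weight from [4, 6]. It also uses a predimension function in the style of Hrushovski [9] and an orientation argument that goes back to Hakimi [7].

Section 2 formulates the problem, and section 3 collects the probabilistic estimates. Section 4 proves the deterministic bound, which section 5 applies to tracking. Section 6 gives the algorithm and proves (1.1).

Throughout, $K$ and $c$ are positive constants that depend on $b$ and on the chains, but not on $L$ or $N$. Their values may change from line to line. Integer parts are omitted when they have no effect.

## 2. Formulation of the problem.

Fix $b\in[0,1)$ and a set $P\subset\{1,\dots,N\}$ of $bk$ fixed items. Let $V$ be the set of remaining items. A *candidate* is a set $S\subset V$ of size $(1-b)k$. We use the following conditions.

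**(M)** Each pair $e$ of items carries a stationary finite-state Markov chain $\{\theta^e_n\}$ with transition matrix $I+\varepsilon Q$, where $Q$ is a fixed irreducible generator. These chains are independent. The weight of $e$ is $W^e_n=g(\theta^e_n)$, where $g$ is fixed and has stationary mean $0$ and variance $1$.

**(S)** Each pair is observed through a process $\{X^e_n\}$ with values in a fixed finite set of unit vectors. Given $\theta^e$, it is a Markov chain with transition matrix $A(\theta^e_n)$ at time $n$. Each $A(\theta)$ is irreducible and aperiodic, with stationary distribution $\pi(\theta)$, and $g(\theta)=\chi'\pi(\theta)$ for a known vector $\chi$. The processes $(\theta^e,X^e)$ are independent and identically distributed over $e$.

**(A)** As $N\to\infty$, we have $k\to\infty$, $N/k\to\infty$, $\log(N/k)=o(k)$, and $1/k\le\varepsilon\to0$. The step size is $\mu=L\varepsilon$, with $L$ fixed.

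Conditions (M) and (S) place one copy of the model of [14] on each pair. Condition (S) is needed only for the algorithm.

Put $\Lambda=k\log(N/k)$. For $X\subset V$, let $s(X)=|X|/k$, and let $E(X)$ be the set of pairs in $X\cup P$ that meet $X$. For a set $F$ of pairs, define
$$\|F\|=\frac{2|F|}{k^2},\qquad H_n(F)=\frac1{k\sqrt\Lambda}\sum_{e\in F}W^e_n .$$
The objective is $H_n(X)=H_n(E(X))$. The greedy value is
$$\Gamma_b=\int_b^1\sqrt{2t}\,dt=\tfrac{2\sqrt2}3(1-b^{3/2}).$$
We say that an event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-c'\Lambda}$ for large $N$. Here $c'>0$ may depend on all fixed parameters, including $L$.

### 2.1. Tracking capability.

A *$\mu$-path* is a sequence of candidates with $s(S_{n+1}\setminus S_n)\le\mu$. It may depend on the whole environment, past and future. Its error probability at level $\gamma$ is
$$\limsup_{n\to\infty}\frac1n\sum_{j<n}\mathbf P\big(H_j(S_j)<\gamma\big).\tag{2.1}$$
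The *tracking capability* $\Gamma(L)$ is the supremum of the levels $\gamma$ for which some choice of $\mu$-paths makes (2.1) tend to zero as $N\to\infty$.

### 2.2. Adaptive estimates.

The weights are estimated by the LMS recursion of [14], started from the same probability vector for every pair:
$$\widehat\pi^e_{n+1}=\widehat\pi^e_n+\mu(X^e_{n+1}-\widehat\pi^e_n).\tag{2.2}$$
Write $\widehat W^e_n=\chi'\widehat\pi^e_n-\mathbf E\chi'\widehat\pi^e_n$. The subtracted constant is common to all pairs and will not affect any decision.

## 3. Mean square error and uniform estimates.

**Lemma 3.1.** *Under* (M) *and* (S),
$$\mathbf E(\widehat W^e_n-W^e_n)^2\le K\big(\mu+\varepsilon/\mu+(1-\mu)^n\big).$$

*Proof.* Drop the index $e$. Put $w_j=\mu(1-\mu)^{n-j}$ and $\zeta_j=X_j-\pi(\theta_j)$. Then
$$\widehat\pi_n-\pi(\theta_n)=(1-\mu)^n(\widehat\pi_0-\pi(\theta_n))+\sum_{j=1}^nw_j\zeta_j+\sum_{j=1}^nw_j(\pi(\theta_j)-\pi(\theta_n)).$$
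The chain $\theta$ jumps between times $j$ and $l$ with probability at most $K\varepsilon|l-j|$. If it does not jump, $X$ mixes geometrically. Hence $|\mathbf E\zeta_j'\zeta_l|\le K(e^{-c|l-j|}+\varepsilon|l-j|)$, and the first sum has second moment at most $K(\mu+\varepsilon/\mu)$. By Jensen's inequality, the second sum has second moment at most $K\varepsilon\sum w_j(n-j)\le K\varepsilon/\mu$. Centering does not increase the error. □

*Remark* 3.2. The term $\varepsilon/\mu$ reflects the lag of about $1/\mu$ steps after each jump, which is visible in the switching ODE of [14]. For this reason we do not use the $O(\mu)$ estimate stated for $\varepsilon=\mu$ in [14, section 3].

Three elementary facts will be used repeatedly. First,
$$\mathbf E(W^e_n-W^e_{n'})^2\le K\varepsilon|n-n'|,\qquad|\mathbf EW^e_nW^e_{n'}|\le Ke^{-c\varepsilon|n-n'|}.\tag{3.1}$$
For the second bound, fix $\varepsilon_0$ such that $I+\varepsilon_0Q$ is an aperiodic transition matrix. Then $n$ steps of $I+\varepsilon Q$ are a $\mathrm{Bin}(n,\varepsilon/\varepsilon_0)$ number of steps of $I+\varepsilon_0Q$.

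Second, the number of sets $U$ with $s(U)\le u$ is at most $e^{u\Lambda+k}$. For bounded $u$, the number of ways to mark a bounded number of subsets of $U$ is $e^{O(k)}=e^{o(\Lambda)}$. By (A), a bounded number of times up to $T/\varepsilon$ can also be chosen in $e^{o(\Lambda)}$ ways.

Third, let $Z_e$ be independent, centered, and bounded uniformly in $N$, with $2k^{-2}\sum\mathbf EZ_e^2\le v$. Put $\Sigma=(k\sqrt\Lambda)^{-1}\sum Z_e$. Since $\sqrt\Lambda/k\to0$, expansion of the exponential gives, for fixed $t>0$,
$$\mathbf Ee^{2t\Lambda\Sigma}\le e^{(1+o(1))t^2v\Lambda}.\tag{3.2}$$
For fixed $x,v>0$ it follows that
$$\mathbf P(|\Sigma|\ge x)\le2e^{-(1-o(1))\Lambda x^2/v}.\tag{3.3}$$

Given disjoint sets $B_1,\dots,B_h\subset V$, put $B_0=P$. A *block* $F_{ij}$, where $0\le i\le j$ and $j\ge1$, is the set of pairs with one end in $B_i$ and the other in $B_j$. For given $T$ and $\bar m$, the *cost* of a block is
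$$c(F)=\max_{n\le T/\varepsilon,\ 0\le m\le\bar m}\big(2mH_n(F)-m^2\|F\|\big)\ge0.\tag{3.4}$$

**Lemma 3.3.** *Assume* (M) *and* (A). *For fixed values of the parameters, the following hold w.h.p., simultaneously for all times up to $T/\varepsilon$.*

(a) *If $s(X),s(X')\le2$, $s(X\triangle X')\le\rho$, and $\varepsilon|n-n'|\le\rho$, then $|H_n(X)-H_{n'}(X')|\le K\sqrt\rho$. The constant $K$ does not depend on $\rho$ or $T$.*

(b) *For $\omega,u>0$ there is an integer $R(\omega,u)$, independent of $T$, with the following property. If $s(U)\le u$ and $n_1<\dots<n_{R(\omega,u)}$ satisfy $n_{i+2}-n_i\ge1/\varepsilon$, then for some $i$ we have $|H_{n_i}(X)|\le\omega$ for all $X\subset U$ with $s(X)\le1$.*

(c) *For $\eta>0$, every family of at most $h$ disjoint sets whose union $U$ has $s(U)\le h$ satisfies $\sum c(F_{ij})\le s(U)+\eta$.*

*Proof.* (a) By (3.1), the difference has $v\le K\rho$. There are at most $e^{(4+o(1))\Lambda}$ choices of the sets and times. Apply (3.3).

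(b) Write $R=R(\omega,u)$. If the assertion fails, there are sets $X_i\subset U$ and signs such that $R^{-1}\sum\pm H_{n_i}(X_i)>\omega$. By (3.1), this average has $v\le K/R$. There are at most $e^{(u+o(1))\Lambda}$ choices. Take $R\ge K(u+1)/\omega^2$.

(c) Restricting $m$ in (3.4) to a grid of mesh at most $1/k$ that contains both endpoints changes the sum by $o(1)$. Fix the sets, and fix a time and a grid value for each block. The blocks are disjoint. Hence (3.2) with $t=1$ shows that $\sum(2m_FH_{n_F}(F)-m_F^2\|F\|)$ exceeds $s(U)+\eta/2$ with probability at most $\exp\{-(s(U)+\eta/2-o(1))\Lambda\}$. For each size of $U$ there are at most $\exp\{(s(U)+o(1))\Lambda\}$ choices. □

## 4. Length of paths with small defect.

Let $\mathcal U$ be a finite set whose elements have masses $s_u>0$, and write $s(X)=\sum_{u\in X}s_u$. For distinct $u,v$, suppose that we are given numbers $\alpha_{uv}\ge0$ and $\beta_{uv}=\beta_{vu}\ge0$ with
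$$\alpha_{uv}+\alpha_{vu}+\beta_{uv}\ge1.\tag{4.1}$$
The *defect* of $X\subset\mathcal U$ is
$$D(X)=\sum_{v\in X,\ u\notin X}\alpha_{vu}s_us_v+\sum_{\{u,v\}\subset X}\beta_{uv}s_us_v.\tag{4.2}$$
One may read $\alpha_{vu}$ as the extent to which $v$ relies on $u$. A set has small defect if its members rely on few absent elements, and if few of its pairs are exempted from (4.1) through $\beta$.

**Theorem 4.1.** *Let $M,D_*>0$. Suppose that $S_0,\dots,S_R\subset\mathcal U$ satisfy $S_0\cap S_R=\emptyset$ and*
$$s(S_r)\ge M,\qquad s(S_r\triangle S_{r+1})\le M/50,\qquad D(S_r)\le D_*$$
*for all $r$. Then*
$$\log(2R)\ge\frac{M^2}{30000\,D_*}.$$

*Proof. Step* 1: *A periodic system.* Let $\sigma(n)$ be the distance from $n\in\mathbb Z$ to $2R\mathbb Z$, and call each interval $[jR,(j+1)R]$ a segment. For each $u$, cut $\mathbb Z$ at those multiples $n$ of $R$ for which $u\notin S_{\sigma(n)}$. Since $S_0\cap S_R=\emptyset$, every piece consists of one or two segments.

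Introduce a copy of $u$, of mass $s_u$, for each piece. The copy is *present* at $n$ if $n$ lies in its piece and $u\in S_{\sigma(n)}$. Copies of distinct elements whose pieces share a segment inherit $\alpha$ and $\beta$. All other pairs of copies are never present together, and we give them $\alpha=0$ and $\beta=1$. Thus (4.1) still holds.

The system is invariant under translation by $2R$, and no copy is present at both $n$ and $n+2R$. The masses of the present sets, and the distances between consecutive ones, are unchanged.

The defect at any time $n$ is at most $3D_*$. To see this, fix a segment containing $n$. The copies whose pieces contain that segment contribute $D(S_{\sigma(n)})$. A present copy of $v$ can rely on a second copy of $u$ only if $v\in S_0$ and $u\notin S_0$, or if $v\in S_R$ and $u\notin S_R$. These terms add at most $D(S_0)+D(S_R)$.

*Step* 2: *A minimization.* Give the copies translation-invariant masses $x_u\in[0,s_u]$. Let $M_x(n)$ and $D_x(n)$ be the mass and the defect of the set present at $n$. Let $d_x(n,n')$ be the mass of the symmetric difference of the sets present at $n$ and $n'$. Fix $z>0$, and put
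$$\psi(n)=\frac{D_x(n)}{z^2}-\frac{M_x(n)}{25z}.$$
A *chain* is a nonempty $2R$-periodic subset of $\mathbb Z$. Its *links* are its pairs of consecutive points. Give the link $l=(n,n')$ the length $d_l=d_x(n,n')$ and the weight
$$c_l=\exp\Big\{\frac{d_l}{z}+\frac{\psi(n)+\psi(n')}2\Big\}.$$
Minimize the total weight per period over all chains and all $x$. Among the minimizers, take one of least total mass per period. We claim that $x=0$.

Suppose not. For a point $n$ of the chain, let $w(n)$ be half the sum of the weights of its two links. Let $T_u$ be the set of chain points at which $u$ is present. If $x_u>0$, then $w(T_u)>0$, since otherwise we could set $x_u=0$ without increasing any weight. Choose $v$ with $x_v>0$ and $w(T_v)$ minimal.

Call a link *interior* if $v$ is present at both ends, and *boundary* if $v$ is present at exactly one. Let $I$ and $B$ be the total weights of the two kinds, so that $w(T_v)=I+B/2$.

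Call an interior link *short* if $d_l<z/5$. If such a link exists, the chain has at least two points per period. Delete the end of that link at which $\psi$ is larger, together with its translates, and let $l'$ be the other link at that end. The links $l$ and $l'$ are replaced by one link of weight at most $c_{l'}e^{d_l/z}$. Minimality gives
$$c_l\le(e^{1/5}-1)c_{l'}\le c_{l'}/4.$$
The link $l'$ is interior or boundary, and it serves in this way for at most two short links. The short links therefore have total weight at most $(I+B)/2$. If $I'$ is the weight of the remaining interior links, then
$$B+I'\ge(I+B)/2.\tag{4.3}$$

Next we differentiate in $x_v$. We have
$$\sum_nw(n)\,\partial_vD_x(n)=\sum_{u\ne v}x_u\big[\alpha_{vu}w(T_v\setminus T_u)+\alpha_{uv}w(T_u\setminus T_v)+\beta_{uv}w(T_u\cap T_v)\big].$$
If $x_u>0$, the choice of $v$ gives $w(T_u\setminus T_v)\ge w(T_v\setminus T_u)$. By (4.1), the bracket is then at least
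$$\min\{w(T_v\setminus T_u),\,w(T_v\cap T_u)\}.$$
An interior link $l$ at exactly one end of which $u$ is present contributes $c_l/2$ to both terms of this minimum. Hence
$$\sum_nw(n)\,\partial_vD_x(n)\ge\frac12\sum_{l\text{ interior}}c_ld_l\ge\frac{zI'}{10}.$$

Now vary $x_v$ and its translates together. By periodicity, the derivative of the weight per period equals $\sum_l\partial_vc_l$, summed over all links. By (4.3),
$$z\sum_l\partial_vc_l\ge B+\frac{I'}{10}-\frac{I+B}{25}\ge\Big(\frac1{20}-\frac1{25}\Big)(I+B)>0.$$
Decreasing $x_v$ would reduce the weight, which is a contradiction. Thus $x=0$. Every link then has weight $1$, so the minimum is at least $1$.

*Step* 3: *Conclusion.* Compare with $x=s$ and the chain $\mathbb Z$. This gives
$$1\le2R\exp\Big\{-\frac{M}{50z}+\frac{3D_*}{z^2}\Big\}.$$
Take $z=300D_*/M$. □

## 5. Limits on tracking.

Fix a small $\eta>0$ and $L\ge1$. Put $a=b$ if $b>0$, and $a=\eta^{2/3}$ if $b=0$. Define
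$$\varphi(s)=\sqrt{2\max(b+s,a)},\qquad f(s)=(1+\eta)\int_0^s\varphi(t)\,dt,\qquad\bar m=(2a)^{-1/2}.$$
In both cases $f(1-b)\le\Gamma_b+K\eta$. Choose $\rho=c\eta^2$ so small that the bound in Lemma 3.3(a) is at most $\eta$, and so that $f$ changes by at most $\eta$ over an interval of length $\rho$. We also have $\rho\le a\eta$.

Let $n_r=r\lfloor\rho/(2\mu)\rfloor$. Call a sequence of candidates $Y_r$, indexed by the $r$ with $n_r\le T/\varepsilon$, *good* if
$$s(Y_{r+1}\setminus Y_r)\le\rho,\qquad H_{n_r}(Y_r)\ge\Gamma_b-\eta\quad\text{for all }r.\tag{5.1}$$
The horizon $T$ will be a sufficiently large function of $\eta$. Divide time into *windows* of $\lceil1/\varepsilon\rceil$ steps. Each window contains at least one and at most $KL/\rho$ of the times $n_r$.

Suppose that a good sequence exists. Take the atoms of the Venn diagram of the $Y_r$, and split them into *cells* with $s\le\rho$. The number of cells is bounded independently of $N$. We work on the event of Lemma 3.3, for the finitely many parameter values used below. In sections 5.1–5.3, all sets are unions of cells.

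### 5.1. The budget.

Let $\operatorname{cost}(U)$ be the sum of the costs (3.4) of the blocks formed by $P$ and the cells of $U$. Put
$$\delta(U)=s(U)-\operatorname{cost}(U).$$
Lemma 3.3(c) gives
$$\delta(U)\ge-\eta\quad\text{for every }U.\tag{5.2}$$
Costs are nonnegative, so $\delta$ is submodular. That is, for $X\subset U$ and $B$ disjoint from $U$,
$$\delta(U\cup B)-\delta(U)\le\delta(X\cup B)-\delta(X).\tag{5.3}$$
Call a block *light* if $c(F)\le\|F\|/8$. Let $\lambda(U)$ be the sum of $\|F\|$ over the light blocks of $U$. Finally, put
$$G_r(X)=H_{n_r}(X)-f(s(X)).$$

**Lemma 5.1.** *Let $B$ be a cell disjoint from $X$, with $X\cup B\subset Y_r$. Let $\Delta$ denote the increment from $X$ to $X\cup B$. Then*
$$\Delta\delta+\eta\,\Delta s+\tfrac18\Delta\lambda\le-\frac{2\,\Delta G_r}{\varphi(s(X))}.\tag{5.4}$$

*Proof.* Put $m=1/\varphi(s(X))$, so that $1/2\le m^2\le\bar m^2$. Each new block satisfies $2mH_{n_r}(F)\le c(F)+m^2\|F\|$. For a light block, use $m/2$ in (3.4) to get
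$$2mH_{n_r}(F)\le2c(F)+\tfrac12m^2\|F\|\le c(F)+m^2\|F\|-\tfrac18\|F\|.$$
The new blocks have $\sum\|F\|\le2(b+s(X)+\rho)\Delta s$, and hence $m^2\sum\|F\|\le(1+\eta)\Delta s$. Since $\varphi$ is nondecreasing, $2m\Delta f\ge2(1+\eta)\Delta s$. Combining these bounds gives (5.4). □

Adding one cell changes $G_r$ by at most $2\eta$. By (5.1), we can fix $\xi=K\eta$ such that
$$G_r(X)>-\xi\quad\text{whenever }X\subset Y_r\text{ and }s(Y_r\setminus X)\le\rho.\tag{5.5}$$

### 5.2. Lists and flat times.

A *list* is a sequence of distinct cells. It is *$\kappa$-cheap* if each of its prefixes $U$ satisfies
$$\delta(U)+\eta s(U)\le\kappa.$$
Given a list that contains the cells of $Y_{r-1}$, we *update* it as follows.

1. Append the cells of $Y_r$ that are missing from the list.
2. Let $X_j$ be the union of the cells of $Y_r$ among the first $j$ entries. Let $\sigma$ be the last $j$ with $G_r(X_j)\le-\xi$, or $0$ if there is none.
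3. Delete every cell after position $\sigma$ that is not in $Y_r$.

We call the first $\sigma$ entries the *kept prefix*. The updated list contains all the cells of $Y_r$.

**Lemma 5.2.** *If $\kappa\ge2\bar m\xi$, an update preserves $\kappa$-cheapness.*

*Proof.* By (5.1) and (5.5), the kept prefix is a prefix of the old list. The subsequent cells are added to $X_\sigma$ one at a time. Let $g_0,g_1,\dots$ be the successive values of $G_r$, and let $m_1\ge m_2\ge\cdots$ be the values of $1/\varphi$ in (5.4). By (5.3) and (5.4), the first $l$ additions increase $\delta+\eta s$ by at most
$$-2\sum_{i=1}^lm_i(g_i-g_{i-1})=-2m_l(g_l-g_0)-2\sum_{i<l}(m_i-m_{i+1})(g_i-g_0).\tag{5.6}$$
If $\sigma>0$, then $g_i>-\xi\ge g_0$ for $i\ge1$, so (5.6) is nonpositive. If $\sigma=0$, we start from the empty set with $g_0=0$ and $g_i>-\xi$. Then (5.6) is at most $2\bar m\xi$. □

Call $r$ *flat* if the cells of $Y_r$ can be ordered so that $G_r\ge-\xi-6\eta$ on every prefix.

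**Lemma 5.3.** *A flat index occurs within a number of windows that depends only on $\eta$ and the model.*

*Proof.* Start with the cells of $Y_0$ in any order. This list is $2$-cheap. For small $\eta$, Lemma 5.2 shows that all its updates are $2$-cheap. By (5.2), they have mass at most $u=3/\eta$.

Let $y_r$ be the mass of the kept prefix at update $r$. Label each window after the first by the minimum of $\lfloor y_r/\rho\rfloor$ over its updates. There are at most $J_0=\lfloor u/\rho\rfloor+1$ possible labels. Put $R_0=R(\eta,u)$.

Every sequence of $R_0^{J_0}$ labels has a consecutive run in which the minimum is attained at least $R_0$ times. Indeed, if the overall minimum is attained fewer than $R_0$ times, its removal leaves a run of length at least $R_0^{J_0-1}$ with one label fewer. The claim follows by induction.

Take such a run, with minimum $i$. At its first update, let $U$ be the shortest prefix of mass at least $i\rho$. This prefix is kept throughout the run. There are $R_0$ updates, in distinct windows, at which the kept prefix has mass less than $(i+1)\rho$. At each of them, $s(X_\sigma\setminus U)\le\rho$. By Lemma 3.3(a) and (b), at one of these updates
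$$|H_{n_r}(X_j)|\le2\eta\quad\text{for all }j\le\sigma.$$
The next cell of $Y_r$ after position $\sigma$ brings $G_r$ above $-\xi$. Hence $G_r(X_\sigma)\ge-\xi-2\eta$, and so $f(s(X_\sigma))\le\xi+4\eta$. It follows that $G_r(X_j)\ge-\xi-6\eta$ for $j\le\sigma$. For $j>\sigma$ we have $G_r(X_j)>-\xi$. Thus $r$ is flat. □

**Lemma 5.4.** *If $r_0$ is flat, then for every $r\ge r_0$,*
$$\delta(Y_r)\le K\eta/a,\qquad\lambda(Y_r)\le K\eta/a.$$

*Proof.* Start a new list from the flat ordering of $Y_{r_0}$. By (5.4) and (5.6), it is $\kappa$-cheap with $\kappa=2\bar m(\xi+6\eta)$. By Lemma 5.2, so are all its updates.

Fix $r\ge r_0$. Let $\emptyset=X_0\subset X_1\subset\dots\subset X_l=Y_r$ be obtained by adding the cells of $Y_r$ in list order. Let $U_j$ be the shortest prefix of the list that contains $X_j$. By (5.3) and (5.2),
$$\delta(Y_r)-\delta(X_j)\ge\delta(Y_r\cup U_j)-\delta(U_j)\ge-\eta-\kappa.\tag{5.7}$$
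Put $\varphi_j=\varphi(s(X_{j-1}))$, so that $1/\bar m=\varphi_1\le\dots\le\varphi_l\le\sqrt2$. Multiply (5.4) by $\varphi_j$ and sum by parts. This gives
$$\varphi_1\big(\delta(Y_r)+\tfrac18\lambda(Y_r)\big)+\sum_{j=1}^{l-1}(\varphi_{j+1}-\varphi_j)\big(\delta(Y_r)-\delta(X_j)\big)\le-2G_r(Y_r)\le2\xi.$$
By (5.7),
$$\delta(Y_r)+\tfrac18\lambda(Y_r)\le\bar m\big(2\xi+\sqrt2(\eta+\kappa)\big)\le K\eta/a.$$
Since $\lambda\ge0$ and $\delta\ge-\eta$, both bounds follow. □

### 5.3. The necessary speed.

**Proposition 5.5.** *Assume* (M) *and* (A). *There is $c_1>0$ such that, for small $\eta$ and $\log L<c_1a/\eta$, there is a $T$ for which w.h.p. no good sequence exists.*

*Proof.* Suppose that a good sequence exists, and let $r_0$ be given by Lemma 5.3. We construct a system to which Theorem 4.1 applies. Its elements are the cells $B_i$, with masses $s_i=s(B_i)$.

Charge the costs of $F_{0i}$ and $F_{ii}$ to cell $i$. For $1\le i<j$, split $c(F_{ij})=c_{i\to j}+c_{j\to i}$ into nonnegative parts, charged to $i$ and $j$, respectively. Let $\ell_i$ be the total charge to $i$. Choose the splitting that minimizes $\sum(\ell_i-s_i)_+^2$, and let $O$ be the union of the cells with $\ell_i>s_i$.

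If $B_i\subset O$ and $B_j\not\subset O$, then $c_{i\to j}=0$. Otherwise, moving a little charge from $i$ to $j$ would reduce the sum. The total charge to $O$ is therefore $\operatorname{cost}(O)$, and (5.2) gives $\sum(\ell_i-s_i)_+\le\eta$. Consequently, for every $Y$,
$$\sum_{B_i\subset Y,\ B_j\not\subset Y}c_{i\to j}=\sum_{B_i\subset Y}\ell_i-\operatorname{cost}(Y)\le\delta(Y)+\eta.$$

Put $\alpha_{ij}=4c_{i\to j}/(s_is_j)$. Put $\beta_{ij}=1$ if $F_{ij}$ is light, and $\beta_{ij}=0$ otherwise. Since $\|F_{ij}\|=2s_is_j$, condition (4.1) holds. By Lemma 5.4,
$$D(Y_r)\le4(\delta(Y_r)+\eta)+\tfrac12\lambda(Y_r)\le K\eta/a\qquad(r\ge r_0).\tag{5.8}$$

Next apply Lemma 3.3(b) with $U=Y_{r_0}$ and $\omega=\Gamma_b/4$. Within $K$ further windows there is an $r_1$ with
$$H_{n_{r_1}}(Y_{r_1}\cap Y_{r_0})\le\Gamma_b/4.$$
We take $T$ large enough to cover these windows. Since $H_{n_{r_1}}(Y_{r_1})\ge\Gamma_b/2$, Lemma 3.3(a) gives $s(Y_{r_1}\setminus Y_{r_0})\ge M$, where $M>0$ does not depend on $\eta$ or $L$.

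Remove the cells of $Y_{r_0}\cap Y_{r_1}$ from the system. This does not increase any defect. The sets $Y_{r_0},\dots,Y_{r_1}$ retain mass at least $M$, and the first and last become disjoint. Consecutive sets differ by mass at most $2\rho\le M/50$. Also $r_1-r_0\le KL/\rho$. Theorem 4.1 and (5.8) give
$$\log(KL/\rho)\ge ca/\eta.$$
Finally, $\log(1/\rho)=o(a/\eta)$ as $\eta\to0$. This contradicts $\log L<c_1a/\eta$ if $c_1$ is small enough. □

For a sufficiently small $c$, define
$$\eta_L=\begin{cases}c/\log L,&0<b<1,\\ c/(\log L)^3,&b=0.\end{cases}$$
For large $L$, Proposition 5.5 applies with $\eta=\eta_L$. A $\mu$-path sampled at the times $n_r$ satisfies the first condition in (5.1). We obtain the following result.

**Theorem 5.6.** *Assume* (M) *and* (A), *with $L$ sufficiently large. There is a $T=T(L)$ such that, w.h.p., every $\mu$-path has*
$$H_n(S_n)<\Gamma_b-\eta_L\quad\text{for some }n\le T/\varepsilon.$$

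The same obstruction applies to an occupation measure recursion, even if the underlying search jumps freely. For $x\in[0,1]^V$, let $\overline H_n(x)$ be the mean of $H_n(X)$, given the environment, when $X$ contains each $u$ independently with probability $x(u)$.

**Corollary 5.7.** *Under the assumptions of Theorem* 5.6, *the following holds w.h.p. Let $x_0$ be a convex combination of indicators of candidates, and let*
$$x_{n+1}=x_n+\mu(\mathbf 1_{\widetilde S_{n+1}}-x_n)$$
*for arbitrary candidates $\widetilde S_n$. Then $\overline H_n(x_n)<\Gamma_b-\eta_L/2$ for some $n\le T/\varepsilon$.*

*Proof.* Fix an environment in the event of Lemma 3.3, put $\eta=\eta_L$, and suppose the assertion fails. With independent uniform variables $\upsilon_u$, let $X_r=\{u:\upsilon_u\le x_{n_r}(u)\}$. There are boundedly many indices $r$. With probability tending to one, $s(X_r)=1-b+o(1)$ and $s(X_{r+1}\setminus X_r)\le\rho/2+o(1)$ for all of them.

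Let $\mathcal A_r$ be the family of sets whose size is within $k^{2/3}$ of $(1-b)k$ and whose value $H_{n_r}$ is at least $\Gamma_b-3\eta/4$. Sets of other sizes contribute $o(1)$ to $\overline H_{n_r}$, since their probability is at most $e^{-ck^{1/3}}$ and $|H_n(X)|\le K(|X|+k)^2$. On the remaining sets, $|H_{n_r}|\le K$ by Lemma 3.3(a). Hence $\mathbf P(X_r\in\mathcal A_r)\ge c\eta$.

Talagrand's inequality [12] states that, for a product measure, the convex distance to a set $\mathcal A$ exceeds $t$ with probability at most $e^{-t^2/4}/\mathbf P(\mathcal A)$. Apply it with $t=k^{1/4}$ and the weights $|X_r|^{-1/2}\mathbf 1_{X_r}$. With probability tending to one, some $X'\in\mathcal A_r$ has $|X_r\setminus X'|=o(k)$, and therefore $|X_r\triangle X'|=o(k)$.

Change each $X_r$ by $o(k)$ items to make it a candidate. By Lemma 3.3(a), the result is a good sequence. This contradicts Proposition 5.5. □

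## 6. Application—Adaptive discrete stochastic optimization.

We now show that a loss of order $1/\log L$ is attainable. The selection is divided into layers, and each layer is chosen greedily against those below it. Each layer above the second is renewed twice as often as the one below it.

### 6.1. Layered algorithm.

**Algorithm 1** (layered tracking).

a. `Step 0:` (Initialization) Put $J=\lfloor\frac12\log_2L\rfloor$. Divide an arbitrary candidate into layers $1,\dots,J$, each consisting of $J$ batches of $q=(1-b)k/J^2$ items. Put
$$t_j=b+(j-1)\frac{1-b}J,\qquad\tau_j=\Big(1-\frac1J\Big)\sqrt{\frac{2\log(N/k)}{t_jk}}.$$
If $b=0$, then $\tau_1$ is not needed. Run (2.2) for every pair at every step.

b. `Step 1:` (Choice of layer) In round $i=1,2,\dots$, let $2^\nu$ be the largest power of $2$ dividing $i$, and put $j=\max(1,J-\nu)$. Apply Steps 2 and 3 to the batches of layer $j$ in turn.

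c. `Step 2:` (Selection) The reference groups are the other batches and, if $b>0$, the set $P$. A group has threshold $\tau_j$ if it is $P$ or lies in a layer below $j$. Otherwise it has threshold $0$. The margin of an unselected item $u\in V$ is
$$\min_B\Big\{\frac1{|B|}\sum_{v\in B}\widehat W_n^{uv}-\text{threshold of }B\Big\},$$
where $B$ ranges over the reference groups. Choose the $q$ items with the largest margins.

d. `Step 3:` (Exchange) Replace the batch by the chosen items over $\lceil1/\mu\rceil$ steps, as evenly as possible.

At most $\mu q+1\le\mu k$ items are exchanged per step, so the output is a $\mu$-path. A common shift of the estimates does not alter Step 2. The algorithm is therefore causal, and it takes polynomial time per step.

### 6.2. Error probability.

**Theorem 6.1.** *Assume* (M), (S), *and* (A), *with $0\le b<1$ and $L$ sufficiently large. For each $n\ge2/\varepsilon$, the output of Algorithm* 1 *satisfies w.h.p., uniformly in $n$,*
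$$H_n(S_n)\ge\Gamma_b-K/\log L.$$

*Proof.* Each layer is renewed at least once in every $2^{J-1}$ rounds. Every batch in use at time $n$ was therefore selected at a time $n'$ with
$$\varepsilon(n-n')\le2J2^J/L\le2JL^{-1/2}.$$
In particular, $n'\ge1/\varepsilon$. For large $N$, Lemma 3.1 and (3.1) give
$$\mathbf E(\widehat W^e_{n'}-W^e_{n'})^2\le K/L,\qquad\mathbf E(\widehat W^e_{n'}-W^e_n)^2\le KJL^{-1/2}.\tag{6.1}$$
Thus the variance of $\widehat W^e_{n'}$ is at least $1-1/(2J)$.

*The chosen items have nonnegative margin.* Fix $n'$ and a division of a candidate into batches. The averages in Step 2 are independent over $u$ and $B$. By the Berry–Esseen theorem, a threshold $0$ is met with probability at least $1/3$.

For the threshold $\tau_j$, we use Kolmogorov's lower exponential bound [11, Theorem 5.2.2]. It states that a sum of independent centered variables, each bounded by $K$ and with total standard deviation $\varsigma$, exceeds $x\varsigma$ with probability at least $e^{-(1+o(1))x^2/2}$ as $x\to\infty$ and $x/\varsigma\to0$. Condition (A) ensures these requirements. The groups with threshold $\tau_j$ contain $t_jk$ items in all, and
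$$t_jk\tau_j^2/2=(1-1/J)^2\log(N/k).$$
Hence, for large $N$, an item has nonnegative margin with probability at least $3^{-J^2}(k/N)^{1-1/J}$.

The number of such items is binomial, with mean at least $\frac123^{-J^2}k(N/k)^{1/J}$. This mean is much larger than $\Lambda$. A Chernoff bound, followed by a union bound over the $e^{O(\Lambda)}$ divisions and times, shows that w.h.p. at least $q$ such items are always available.

*The value of a completed configuration.* Let $S$ be the configuration after the last completed batch exchange up to time $n$. For any two distinct groups, the more recently selected one passed a test against the other.

By (6.1), (3.3), and a union bound, replacing the estimates used in such a test by the weights at time $n$ changes the value of the block by at most $K\sqrt J\,L^{-1/4}$. Summed over the $O(J^4)$ blocks, this is at most $1/J$ for large $L$.

The pairs within one batch have $\|F\|\le J^{-4}$, and there are at most $e^{\Lambda/J^2+k}$ possible batches. By (3.3), each batch contributes at least $-KJ^{-3}$ in this way, for a total of at least $-K/J$.

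Apart from these errors, every block has nonnegative value. Put $d=(1-b)/J$, and consider a batch in layer $j\ge2$. Between consecutive renewals of layer $j$ there is exactly one round devoted to a lower layer. The batch has therefore passed its test against current lower groups, including $P$, of total mass at least $t_j-d$. Summing over the batches gives
$$H_n(S)\ge\Big(1-\frac1J\Big)\sum_{j=2}^Jd\,(t_j-d)\sqrt{\frac2{t_j}}-\frac KJ\ge\Gamma_b-\frac KJ.$$
For the last inequality, compare $\sum d\sqrt{2t_j}$ with the integral defining $\Gamma_b$. The remaining sum satisfies $d^2\sum_{j\ge2}t_j^{-1/2}\le K/J$, because $t_j\ge(j-1)d$.

Finally, $s(S_n\triangle S)\le2/J^2$. By Lemma 3.3(a), applied at time $n$ by stationarity, this costs at most a further $K/J$. □

**Theorem 6.2.** *Assume* (M), (S), *and* (A). *For all sufficiently large fixed $L=\mu/\varepsilon$,*
$$\frac c{\log L}\le\Gamma_b-\Gamma(L)\le\frac K{\log L}\qquad\text{if }0<b<1,$$
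$$\frac c{(\log L)^3}\le\Gamma_0-\Gamma(L)\le\frac K{\log L}\qquad\text{if }b=0.$$

*Proof.* The upper bounds follow from Theorem 6.1.

For the lower bounds, divide time into intervals of length $(T+1)/\varepsilon$. By stationarity and Theorem 5.6, each interval w.h.p. contains a time $n$, among its first $T/\varepsilon$ steps, at which $H_n(S_n)<\Gamma_b-\eta_L$. By Lemma 3.3(a), the value then stays below $\Gamma_b-\eta_L/2$ for the next $c\eta_L^2/\mu$ steps. For large $N$, the error probability at level $\Gamma_b-\eta_L/2$ is therefore at least $c\eta_L^2/(L(T+1))$. This bound does not depend on $N$, so $\Gamma(L)\le\Gamma_b-\eta_L/2$. □

*Remark* 6.3. The criterion in Theorem 6.2 is vanishing error probability, and the theorem makes no assertion about the best time-averaged value. The lower bounds hold for every observation scheme, whereas Algorithm 1 observes all pairs at each step. Two questions remain open: whether $(\Gamma_b-\Gamma(L))\log L$ converges for $b>0$, and what the exact order is for $b=0$. The loss in the latter case comes from the factor $1/a$ in Lemma 5.4.
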